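# Exact minimax regret of shrinkage for a high-dimensional normal mean with a known sparse covariance pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the optimal linear shrinkage estimator of a normal mean vector can be approached under Mahalanobis loss when $p/n\to c\in(0,\infty)$ and the unknown covariance matrix is sparse. Its off-diagonal entries are supported on a known graph with $o(n^2/\log n)$ edges. If its eigenvalues are bounded below but not above, the minimax regret is $\sum_i(p_i/n-1)_++o(1)$, where the $p_i$ are the sizes of the connected components. For a connected graph and $c>1$, estimators with bounded risk can then guarantee exactly the fraction $1/c$ of the oracle's saving over the sample mean. Those which combine the sample mean and the target with data-driven scalar weights can guarantee none of it. This happens already for tridiagonal matrices. We also locate the condition number at which the oracle is lost for $c>1$. With eigenvalues in a known interval $[1,K]$, the regret vanishes for a fixed bandwidth if and only if $K=o(n^3)$, and for bounded-degree expander graphs if and only if $K=o(n^2)$.

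## 1. Introduction

In genomics, imaging and finance, a mean vector must often be estimated from fewer observations than it has coordinates. Since James and Stein [15], the standard remedy has been to shrink the sample mean towards a target. Under the invariant quadratic loss, the right amount of shrinkage depends on the inverse of the covariance matrix $\Sigma$. When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix $S$ has no inverse.

Chételat and Wells [7] used the Moore–Penrose inverse $S^+$ to dominate the sample mean in this case, and Wang et al. [21] estimated the best weights for shrinking towards the vector of ones. Bodnar, Okhrin and Parolya [4] found the optimal weights for an arbitrary target when $p/n\to c$, and estimated them consistently for $c<1$. For $c>1$ their formulas involve a generalized inverse $S^-$ that depends on $\Sigma$. They substituted $S^+$ for it and conjectured that the two are close when $\Sigma$ is sparse. They also stressed that their theory needs no upper bound on the eigenvalues of $\Sigma$.

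Later, Bodnar and Parolya [5] showed that $S^-$ and $S^+$ behave differently when $\Sigma$ is not proportional to the identity. This leaves the statistical question behind the conjecture open: does sparsity allow *some* estimator to reach the oracle risk? The positive results closest to this question require a well-conditioned $\Sigma$. They include banding [3], the consistent estimator of $\mu^\top\Sigma^{-1}\mu$ of Hong, Li and Pan [14], and the optimal rates of Lu [18] for regression functionals. Impossibility results for related scalar functionals appear in [10, 11, 17], but do not determine the risk of mean estimation under a sparsity pattern. Nearest in spirit to our answer is the theorem of Drton et al. [9], by which the largest connected component governs boundedness of the likelihood in a covariance graph model.

This paper answers the question for normal data and a known pattern with $o(n^2/\log n)$ edges. Without an upper bound on the eigenvalues, the limiting minimax regret depends only on the component sizes, and we find its exact value. In particular, the oracle is out of reach for tridiagonal matrices at every $c>1$. For fixed bandwidths and for bounded-degree expanders, we also find the exact order of the condition number at which the oracle is lost.

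Section 2 states these results. Section 3 constructs the estimators that attain the bounds, Section 4 draws consequences for existing procedures, and Section 5 concludes. All proofs are in the Appendix.

## 2. Minimax regret against the optimal shrinkage estimator

Let $y_1,\dots,y_n$ be independent $\mathcal N_p(\mu,\Sigma)$ vectors with sample mean $\bar y$, where $c_n=p/n\to c\in(0,\infty)$. The target $\mu_0\in\mathbb R^p$ is known and arbitrary. Put $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$. An estimator $\hat\mu$ has loss $L=\|\hat\mu-\mu\|^2_\Sigma$ and risk $R(\hat\mu;\mu,\Sigma)=\mathrm EL$. Define
$$s=\min_{\beta\in\mathbb R}\|\mu-\beta\mu_0\|_\Sigma^2 .$$
For fixed $\alpha$, the smallest risk of $\alpha\bar y+\beta\mu_0$ is $\alpha^2c_n+(1-\alpha)^2s$. This is minimized at $\alpha=s/(c_n+s)$, the finite-sample form of the optimal intensity in [4]. The oracle risk is therefore
$$\rho_n(s)=c_n-\frac{c_n^2}{c_n+s},$$
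and the subtracted term is the oracle's saving over $\bar y$.

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal L(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $1\le K\le\infty$, set
$$\mathcal S(G,K)=\{\Sigma\in\mathcal L(G):I\preceq\Sigma\preceq KI\},$$
$$\mathcal R_n(G,K)=\inf_{\hat\mu}\ \sup_{\mu\in\mathbb R^p,\ \Sigma\in\mathcal S(G,K)}\{R(\hat\mu;\mu,\Sigma)-\rho_n(s)\}.$$
Estimators may depend on $G$, $K$ and $\mu_0$. The choice $K=\infty$ corresponds to the eigenvalue assumption of [4]. Clearly $0\le\mathcal R_n\le c_n$.

We use three levels of sparsity for a sequence of graphs $G_n$, each stronger than the preceding one.

- **(S1)** The number of edges is $o(n^2/\log n)$.
- **(S2)** The degrees are uniformly bounded.
- **(S3)** For a fixed integer $b\ge1$, vertices $j\ne k$ are adjacent exactly when $|j-k|\le b$.

Let $p_1,p_2,\dots$ be the sizes of the connected components of $G_n$, and put
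$$\Delta_n=\sum_i(p_i/n-1)_+ .$$

**Theorem 1.** *Assume (S1) and $K_n/n^4\to\infty$, where $K_n=\infty$ is allowed. Then*
$$\mathcal R_n(G_n,K_n)=\Delta_n+o(1).$$
*The lower bound holds without (S1), and the upper bound holds for every $K_n$.*

Thus, within (S1), the number of free parameters plays no role. For $p=2n$ and $K=\infty$, two disjoint paths of $n$ vertices give limiting regret $0$. Joining them by one edge raises it to $1$.

The next theorem describes the whole risk curve for connected graphs. A sequence of estimators has *bounded risk* if its maximal risk over $\mathbb R^p\times\mathcal S(G_n,K_n)$ stays bounded as $n\to\infty$. Any estimator that dominates $\bar y$ has this property.

**Theorem 2.** *Let $c>1$, let $G_n$ be connected and let $K_n/n^4\to\infty$. In the suprema below, $\Sigma$ ranges over $\mathcal S(G_n,K_n)$.*

*(a) If $\hat\mu_n$ has bounded risk, then for every $s_0\ge0$,*
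$$\liminf_{n\to\infty}\ \sup_{(\mu,\Sigma):\,s\le s_0}R(\hat\mu_n;\mu,\Sigma)\ \ge\ c-\frac{c}{c+s_0}.$$

*(b) If $\hat\mu_n=\hat\alpha\bar y+\hat\beta\mu_0$ has bounded risk, where $\hat\alpha,\hat\beta$ are arbitrary real statistics, then*
$$\liminf_{n\to\infty}\ \sup_\Sigma R(\hat\mu_n;\mu_0,\Sigma)\ge c .$$

*(c) Under (S1), one sequence of estimators satisfies $R\le c-c/(c+s)+o(1)$ uniformly over all $\mu$ and all positive definite $\Sigma\in\mathcal L(G_n)$.*

The attainable saving $c/(c+s)$ is the fraction $1/c$ of the oracle's saving at every $s$. By (b), scalar shrinkage intensities guarantee no saving even when the target is exactly right.

We next ask how ill-conditioned $\Sigma$ must be for these effects to occur. We call $G_n$ an *expander sequence* if the graphs are connected, satisfy (S2), and the second smallest eigenvalue of their normalized Laplacians is bounded away from zero.

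**Theorem 3.** *Let $c>1$.*

*(a) Under (S2), $K_n=o(n^2)$ implies $\mathcal R_n(G_n,K_n)\to0$. For an expander sequence this condition is also necessary, and $K_n/n^2\to\infty$ implies $\mathcal R_n(G_n,K_n)\to c-1$.*

*(b) Under (S3), $\mathcal R_n(G_n,K_n)\to0$ if and only if $K_n=o(n^3)$, and $K_n/n^3\to\infty$ implies $\mathcal R_n(G_n,K_n)\to c-1$.*

*In Theorem 2, $n^4$ may be replaced by $n^2$ for expander sequences and by $n^3$ under (S3).*

The lower bounds all come from one example. We take a graph Laplacian, add a small ridge, and rescale the coordinates by unknown factors close to $1$. One linear combination of the coordinates then has very small variance. When $p/n\to c>1$, the data cannot separate a shift of its mean from a change in its coefficients. To keep its risk bounded, an estimator must stay near a hyperplane through all the observations, and that hyperplane is far from the target.

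**Remark 1.** The proofs of the lower bounds in Theorems 1, 2(b) and 3 use only means at a bounded, though arbitrarily large, Euclidean distance from $\mu_0$. These bounds therefore persist under the restriction $\|\mu-\mu_0\|\le r_n$, however slowly $r_n\to\infty$. In particular, the condition of [4] that $\|\mu\|^2$ and $\|\mu_0\|^2$ grow like the same positive power of $p$ does not remove them.

## 3. Bona fide estimators

An orthogonal transformation turns $k$ observations into their mean and $k-1$ independent $\mathcal N_p(0,\Sigma)$ vectors that are independent of the mean. We call these vectors *contrasts*.

Fix $\tau\in(0,1/10)$ and put $\eta=\tau^2/(2c+2)$. Reserve $2\lfloor\tau n\rfloor+1$ observations as a pilot sample. The other $N$ observations have mean $\bar y_N$ and a $p\times(N-1)$ matrix of contrasts $Y_c$.

Under (S1), almost all directions can be whitened, whatever the condition number. Apply Lemma 3 of the Appendix to each component, using the first half of the pilot contrasts. This gives a block diagonal matrix $A$, with blocks $A_i$ of size $q_i\times p_i$, such that with high probability
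$$(1-\eta)p_i\le q_i\le p_i\quad\text{for all }i,\qquad \|A\Sigma A^\top-I\|\le\eta. \tag{1}$$
Put $x=A\bar y_N$ and $x_0=A\mu_0$. For a matrix $0\preceq H\preceq I$, define, with $0/0=0$,
$$r=x-\frac{x_0^\top Hx}{x_0^\top Hx_0}\,x_0,\qquad Q=r^\top Hr,\qquad t=\frac{\operatorname{tr}H}{N},\qquad a=\frac{t}{Q+\tau}. \tag{2}$$

Let $S_0$ be the block diagonal part of $Y_cY_c^\top/N$, with one block for each component. The first estimator is
$$\hat\mu_{\rm I}=\bar y_N-a\,S_0A^\top(AS_0A^\top+\tau I)^{-1}r,\qquad H=AS_0A^\top(AS_0A^\top+\tau I)^{-1}.$$
For a connected graph, $S_0A^\top(AS_0A^\top+\tau I)^{-1}A$ is a feasible counterpart of the projection $SS^-$.

**Theorem 4.** *Assume (S1) and put $t_n=c_n-\Delta_n$. There is a constant $C$ depending only on $c$ such that, for all large $n$, all $\mu$ and all positive definite $\Sigma\in\mathcal L(G_n)$,*
$$R(\hat\mu_{\rm I};\mu,\Sigma)\le c_n-\frac{t_n^2}{t_n+s}+C\sqrt\tau .$$
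*If $G_n$ is connected and $c>1$, then also $R(\hat\mu_{\rm I};\mu,\Sigma)\le c-c/(c+s)+C\sqrt\tau$.*

The second estimator exploits a bound on the condition number. For a linear space $\mathcal M$ of symmetric matrices with Frobenius-orthonormal basis $(E_k)$, put
$$T(\mathcal M)=\sum_kE_k^2 .$$
This matrix does not depend on the basis, and its trace is $\dim\mathcal M$.

Take $\nu=2$ if (S3) holds and $\nu=1$ if only (S2) is assumed. From the second half of the pilot contrasts, Lemma 5 gives a matrix $U$ such that with high probability
$$\Sigma\preceq U\preceq\kappa_n\Sigma,\qquad U\preceq8K_nI, \tag{3}$$
where $\kappa_n=O(1+K_n/n^\nu)$ is known. Put $\Omega=(U^{-1}+A^\top A)/3$ and
$$\hat\Sigma=\mathop{\rm argmin}_{B\in\mathcal L(G_n)}\Big\|\Omega^{1/2}\Big(\frac{Y_cY_c^\top}{N-1}-B\Big)\Omega^{1/2}\Big\|_F,$$
$$\bar V=\frac{6\kappa_n}{N-1}\,A\Omega^{-1/2}\,T\big(\Omega^{1/2}\mathcal L(G_n)\Omega^{1/2}\big)\,\Omega^{-1/2}A^\top .$$
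In (2), let $H$ be the orthogonal projection onto the eigenvectors of $\bar V$ with eigenvalues at most $\tau$, and set
$$\hat\mu_{\rm II}=\bar y_N-a\,\hat\Sigma A^\top Hr .$$
If either $\|A\|\le2$ or $I\preceq U\preceq8K_nI$ fails, we put $\hat\mu_{\rm II}=\bar y_N$ instead.

**Theorem 5.** *Assume either (S2) and $K_n=o(n^2)$, or (S3) and $K_n=o(n^3)$. There is a constant $C$ depending only on $c$ such that, for all large $n$, all $\mu$ and all $\Sigma\in\mathcal S(G_n,K_n)$,*
$$R(\hat\mu_{\rm II};\mu,\Sigma)\le\rho_n(s)+C\tau .$$

### 3.1. Choice of $\tau$

Theorems 4 and 5 hold for every fixed $\tau$. A deterministic sequence $\tau_n$ tending to zero sufficiently slowly therefore makes both remainders $o(1)$, uniformly in the parameters. The estimators serve to show that the lower bounds are sharp. The first step in the construction of $A$ is a min–max problem for which we claim no efficient algorithm.

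## 4. Benchmark methods

Throughout this section $c>1$, the graph is connected and $K=\infty$. The tridiagonal pattern is an example.

The sample mean has limiting maximal regret $c$. The feasible estimator of [4] has the form $\hat\alpha\bar y+\hat\beta\mu_0$. So does the estimator of [21], with the vector of ones as target. By Theorem 2(b), their maximal regret is asymptotically at least $c$ as well. The conclusion is unchanged if $S^+$ is replaced in the intensities by any other statistic, including one that uses the sparsity pattern.

The estimators of [7] subtract a multiple of $SS^+\bar y$ from $\bar y$. They stay in the affine hull of the observations, and Theorem 2(b) does not apply to them. The estimator $\hat\mu_{\rm I}$ borrows this form but projects in an estimated Mahalanobis geometry. Under (S1), it attains the bound of Theorem 2(a).

The simulations of [4] use the ratios $c=1.5$ and $c=2$, for which the attainable fractions of the oracle's saving are $2/3$ and $1/2$. At the ratios $4.12$ and $16.48$ of their financial application, the fractions are about $24\%$ and $6\%$. These are asymptotic worst-case guarantees, and a particular covariance matrix may permit more.

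## 5. Summary

For normal data with $p/n\to c$, a known pattern satisfying (S1) and no upper bound on the eigenvalues, the linear shrinkage oracle is attainable exactly when no connected component exceeds $n+o(n)$ vertices. Each larger component adds $p_i/n-1$ to the minimax regret. For $c>1$, the obstruction sets in at condition numbers of order $n^3$ for a fixed bandwidth and $n^2$ for bounded-degree expanders.

The lower bounds also apply when the pattern is unknown, whereas our estimators require it to be known. At the critical orders $K\asymp n^3$ and $K\asymp n^2$, we show that the regret stays positive but do not find its value.

## Appendix

Symbols introduced within a proof are local to it. Constants $C$ may depend on fixed quantities but not on $n$, $\mu$ or $\Sigma$. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the parameters. We use three standard facts.

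**(F1)** The singular values of a $k\times m$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+z$ of $\sqrt m$ with probability at least $1-2e^{-z^2/2}$. A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $(\mathrm E|f-\mathrm Ef|^r)^{1/r}\le C\sqrt r$ for $r\ge1$. See [8].

**(F2)** For symmetric matrices $B_k$, independent standard normal $\gamma_k$ and integers $l\ge1$,
$$\mathrm E\operatorname{tr}\Big(\sum\gamma_kB_k\Big)^{2l}\le(2l)^l\operatorname{tr}\Big(\sum B_k^2\Big)^l .$$
This is the matrix Khintchine inequality; see [20].

**(F3)** A family of $M\ge d$ real polynomials of degree at most $D$ in $d$ variables takes at most $(8eDM/d)^d$ sign vectors in $\{-1,0,1\}^M$. This is Warren's theorem [22] in the form given in [12].

All the lower bounds rest on the following lemma.

**Lemma 1.** *Let $p/n\to c>1$, and let $F_n$ be a connected graph on $p$ vertices with at most $C_0p$ edges. Let $\Lambda$ be its normalized Laplacian. For finite $K_n$, put*
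$$\omega_n=\max_j(\Lambda^+)_{jj},\qquad\zeta_n=n^2\omega_n/K_n,$$
*and suppose that $\zeta_n$ is bounded. There are priors $\pi_n$ on $\mathcal S(F_n,K_n)$ with the following property. Let $\hat\mu_n$ be any estimators with risk at most $B$ on $\mathbb R^p\times\mathcal S(F_n,K_n)$. For fixed $\sigma\ge0$, let $r_n(\sigma)$ be their average risk when $\Sigma\sim\pi_n$ and $\mu\mid\Sigma\sim\mathcal N(\mu_0,\sigma^2\Sigma/n)$. Then:*

*(i) if $\zeta_n\to0$, then $\liminf r_n(\sigma)\ge c-1/(1+\sigma^2)$;*

*(ii) if $\zeta_n\to0$ and $\hat\mu_n=\hat\alpha\bar y+\hat\beta\mu_0$, then $\liminf r_n(0)\ge c$;*

*(iii) in all cases, $\liminf r_n(0)>0$.*

*Proof of Lemma 1.* Let $d_j$ be the degrees. The matrix $\Lambda$ has unit diagonal and entries $-(d_jd_k)^{-1/2}$ on the edges. It satisfies $0\preceq\Lambda\preceq2I$, and its kernel is spanned by the positive unit vector $u$ with
$$u_j^2=d_j\Big/\sum_kd_k\ge\frac1{2C_0p}.$$
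Also $\omega_n\ge\operatorname{tr}\Lambda^+/p\ge1/4$, so $\varepsilon=27/K_n$ is $O(n^{-2})$.

*Step 1: the priors.* Draw $v$ from $\mathcal N(\mathbf 1,I/n)$ conditioned on the cube $[1/2,3/2]^p$, and set
$$V=\operatorname{diag}(v),\qquad\Sigma_v=V^{-1}(\Lambda+\varepsilon I)V^{-1}.$$
For large $n$, the spectrum of $\Sigma_v$ lies in $[4\varepsilon/9,12]$. With $\gamma^2=9/(4\varepsilon)$, the matrix $\gamma^2\Sigma_v$ thus belongs to $\mathcal S(F_n,K_n)$. Its law is $\pi_n$. In probability, $\|v-\mathbf 1\|_\infty\to0$ and $\|\Sigma_v-\Lambda\|\to0$.

Apply the map $z\mapsto(z-\mu_0)/\gamma$ to the observations, the mean and the estimator, keeping their names. The loss is unchanged and the covariance matrix becomes $\Sigma_v$. An estimator as in (ii) becomes $\hat\alpha\bar y+\tilde\beta\mu_0$ for some statistic $\tilde\beta$.

For fixed $\theta\ge0$, let $P_\theta$ be the joint law under which
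$$\mu\mid v\sim\mathcal N(\theta\sqrt\varepsilon\,V^{-1}u,\ \sigma^2\Sigma_v/n).$$
Then $r_n(\sigma)=\mathrm E_{P_0}L$. Put $\varrho^2=1+\sigma^2$ and $m=(\sqrt n/\varrho)e_1\in\mathbb R^n$. Record the data as the matrix $Y$ with first column $y_*=\sqrt n\,\bar y/\varrho$, followed by the $n-1$ contrasts. Given $v$, its columns are independent normal vectors with covariance $\Sigma_v$, and its mean is $\theta\sqrt\varepsilon V^{-1}um^\top$.

Write $\Psi=(\Lambda+\varepsilon I)^{-1}-uu^\top/\varepsilon$, so that $0\preceq\Psi\preceq\Lambda^+$ and $\Psi u=0$. For $v$ in the cube, the density of $(Y,v)$ satisfies
$$\log f_\theta(Y,v)=\text{const}-\frac n2\|v-\mathbf 1\|^2+n\sum_j\log v_j-\frac12\|\Psi^{1/2}VY\|_F^2-\frac12\|\varepsilon^{-1/2}Y^\top Vu-\theta m\|^2, \tag{4}$$
with a constant that does not depend on $\theta$.

*Step 2: a hyperplane through the observations.* Fix $\chi\in(0,c-1)$. By the matrix-tree theorem, deleting one row and the same column of $\Lambda$ leaves a determinant of at least $\prod_jd_j^{-1}\ge(2C_0)^{-p}$. All eigenvalues of this submatrix are at most $2$. By interlacing, for $\delta\in(0,1)$, at most
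$$1+\frac{2p\log(4C_0)}{\log(1/\delta)}$$
eigenvalues of $\Lambda$ are below $\sqrt\delta$. The others satisfy $\lambda/(\lambda+\delta)\ge1-\sqrt\delta$. We can therefore fix $\delta$ so that $M=\Lambda+\delta I$ satisfies
$$\liminf n^{-1}\operatorname{tr}(\Lambda M^{-1})>1+\chi .$$

Let $g=g(Y)$ minimize $g^\top Mg$ subject to $Y^\top g=m$ and $\mu_0^\top g=0$. These constraints are almost surely feasible when $p>n$, and they imply $g^\top\bar y=1$. The minimum equals
$$\frac{n}{\varrho^2\|\Pi M^{-1/2}y_*\|^2},$$
where $\Pi$ projects onto the orthogonal complement of the images under $M^{-1/2}$ of $\mu_0$ and the contrasts.

Given $v$, the projection $\Pi$ is independent of $y_*$, and its corank is at most $n$. The mean of $M^{-1/2}y_*$ has norm $O(\sqrt{n\varepsilon})=o(1)$. Its covariance differs from $\Lambda M^{-1}\preceq I$ by $o_P(1)$ in operator norm. Chebyshev's inequality gives
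$$\|\Pi M^{-1/2}y_*\|^2\ge\operatorname{tr}(\Lambda M^{-1})-n-o_P(n).$$
Together with (F1), this shows that with $P_\theta$-probability tending to one,
$$g^\top\Sigma_vg\le g^\top Mg\le\frac1{\varrho^2\chi},\qquad\|g\|^2\le\frac1{\delta\chi},\qquad\|Y\|^2\le Cn. \tag{5}$$

*Step 3: absorbing the shift into $v$.* Define $h=h(Y)$ by $h_j=\sqrt\varepsilon\,g_j/u_j$, so that $\operatorname{diag}(h)u=\sqrt\varepsilon\,g$. Put
$$\tilde f_\theta(Y,v)=f_\theta(Y,v+\theta h).$$
This is the density of $(Y,v-\theta h(Y))$ under $P_\theta$. Call its law $\tilde P_\theta$. Thus $\tilde P_0$ is the law of $(Y,v)$ under $P_0$.

Consider the event on which the last two bounds in (5) hold and $\|v+\theta h-\mathbf 1\|_\infty\le1/4$. Its $\tilde P_\theta$-probability tends to one. On it, $\|h\|^2\le Cn\varepsilon\to0$, so $v+zh$ lies in the cube for all $z\in[0,2\theta]$ when $n$ is large.

Since $Y^\top g=m$, the last term of (4) is constant along the path $z\mapsto f_z(Y,v+zh)$. Moreover,
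$$\|\Psi^{1/2}\operatorname{diag}(h)Y\|_F^2\le\|Y\|^2\sum_j\Psi_{jj}h_j^2\le\omega_n\|Y\|^2\|h\|^2 .$$
Hence, on this event,
$$\frac{\partial^2}{\partial z^2}\log\tilde f_z\ \ge\ -(5n+\omega_n\|Y\|^2)\|h\|^2\ \ge\ -C\zeta_n\qquad(0\le z\le2\theta).$$
It follows that $\tilde f_\theta\le e^{C\zeta_n\theta^2}(\tilde f_0\tilde f_{2\theta})^{1/2}$ there. Uniformly over events $\mathcal A$, therefore,
$$\tilde P_\theta(\mathcal A)\le e^{C\zeta_n\theta^2}\int_{\mathcal A}(\tilde f_0\tilde f_{2\theta})^{1/2}+o(1). \tag{6}$$

*Step 4: the constraint imposed by bounded risk.* Put
$$e(Y,v)=\varepsilon^{-1/2}u^\top V\hat\mu_n,\qquad\xi=g^\top\hat\mu_n-1 .$$
Because $\Sigma_v^{-1}\succeq Vuu^\top V/\varepsilon$, we have $L\ge(e-\varepsilon^{-1/2}u^\top V\mu)^2$. Under $P_\theta$, the variable $\varepsilon^{-1/2}u^\top V\mu$ is $\mathcal N(\theta,\sigma^2/n)$. Thus $\mathrm E_{P_\theta}(e-\theta)^2\le B'$, where $B'=2B+2\sigma^2$. Since $e(Y,v+\theta h)-\theta=e(Y,v)+\theta\xi$, this reads
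$$\mathrm E_{\tilde P_\theta}(e+\theta\xi)^2\le B'\qquad\text{for every }\theta\ge0. \tag{7}$$

Suppose that $\zeta_n\to0$. Taking the whole space in (6) shows that the Hellinger affinity of $\tilde P_0$ and $\tilde P_{2\theta}$ tends to one. So $\tilde P_0$ and $\tilde P_\theta$ merge in total variation for each fixed $\theta$. By (7),
$$\tilde P_0(|\xi|>2\theta^{-1/2})\le\tilde P_0(|e|>\sqrt\theta)+\tilde P_\theta(|e+\theta\xi|>\sqrt\theta)+o(1)\le2B'/\theta+o(1).$$
As $\theta$ is arbitrary, $\xi\to0$ in $P_0$-probability.

Under $P_0$, the law of $\mu$ given $(Y,v)$ is $\mathcal N(\alpha\bar y,\alpha\Sigma_v/n)$ with $\alpha=\sigma^2/\varrho^2$. The Cauchy–Schwarz inequality gives
$$r_n(\sigma)=\alpha c_n+\mathrm E\|\hat\mu_n-\alpha\bar y\|^2_{\Sigma_v}\ge\alpha c_n+\mathrm E\,\frac{(1-\alpha+\xi)^2}{g^\top\Sigma_vg}.$$
By (5) and $(1-\alpha)\varrho^2=1$, the lower limit is at least $\alpha c+(1-\alpha)\chi$. Letting $\chi\uparrow c-1$ proves (i).

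In case (ii), $\xi=\hat\alpha-1$, so $\hat\alpha\to1$ in probability. With $\sigma=0$, the loss under $P_0$ is at least $\hat\alpha^2\min_\beta\|\bar y-\beta\mu_0\|^2_{\Sigma_v}$. The minimum is a chi-squared variable with $p-1$ or $p$ degrees of freedom, divided by $n$. This proves (ii).

For (iii) we use a superefficiency argument in the manner of [6]. Take $\sigma=0$ and suppose that $r_n(0)\to0$ along a subsequence. Under $P_0$ we have $e^2\le L$ and $(1+\xi)^2\le L\,g^\top\Sigma_vg$, so $e\to0$ and $\xi\to-1$ in probability. For $\theta>0$, the event $\mathcal A=\{|e+\theta\xi|\le\theta/2\}$ thus has $\tilde P_0(\mathcal A)\to0$. By (6) and the Cauchy–Schwarz inequality, $\tilde P_\theta(\mathcal A)\to0$. Then (7) gives $\theta^2/4\le B'$ for every $\theta$, which is impossible. $\Box$

To apply the lemma, we need the bound
$$\omega_n\le\max_jd_j\cdot\operatorname{diam}(F_n). \tag{8}$$
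To see it, note that $(\Lambda^+)_{jj}$ is the supremum of $z_j^2/z^\top\Lambda z$ over nonzero $z\perp u$. Write $z_k=\sqrt{d_k}\,\varphi_k$. Then $z^\top\Lambda z$ is the sum of $(\varphi_k-\varphi_l)^2$ over the edges, and $\sum d_k\varphi_k=0$. Choose $k$ with $\varphi_j\varphi_k\le0$. Summing along a shortest path gives $\varphi_j^2\le(\varphi_j-\varphi_k)^2\le\operatorname{diam}(F_n)\,z^\top\Lambda z$, which proves (8).

In the next three proofs, the lower bounds are applied with $\min(K_n,n^5)$ in place of $K_n$. The upper bounds use Theorems 4 and 5, which are proved independently afterwards.

*Proof of Theorem 1.* The derivative of $z\mapsto z^2/(z+s)$ is at most one, so
$$\frac{c_n^2}{c_n+s}-\frac{t_n^2}{t_n+s}\le c_n-t_n=\Delta_n .$$
The upper bound follows from Theorem 4.

For the lower bound, take estimators whose maximal regret is within $1/n$ of $\mathcal R_n$. They have bounded risk. At most $c_n$ components have more than $n$ vertices. Every subsequence therefore has a further subsequence on which their number is constant and their ratios $p_i/n$ converge to limits $c^{(i)}\ge1$.

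In each component with $c^{(i)}>1$, choose a spanning tree. By (8), it has $\omega_n\le p^2$, so $\zeta_n\to0$. Put independent priors from Lemma 1 on these blocks of $\Sigma$, take identity matrices for the remaining blocks, and set $\mu=\mu_0$. The oracle risk is then zero, and the loss is a sum over blocks.

Fix one of the chosen blocks. Average the corresponding part of the estimator over the data of all other blocks, distributed as just described. By Jensen's inequality, this gives an estimator based on that block alone, with bounded risk and no larger average risk. By Lemma 1(i) with $\sigma=0$, the block contributes at least $c^{(i)}-1-o(1)$. Summing over the blocks gives $\Delta_n-o(1)$. $\Box$

*Proof of Theorem 2.* Apply Lemma 1 to a spanning tree of $G_n$, for which $\zeta_n\to0$ by (8). With $\sigma=0$, this gives (b) and the case $s_0=0$ of (a).

For $s_0>0$, take $\sigma^2<s_0/c$. Under the prior, $s\le\|\mu-\mu_0\|_\Sigma^2\to\sigma^2c$ in probability. Since the risk is bounded, the set $\{s>s_0\}$ contributes $o(1)$ to $r_n(\sigma)$. Letting $\sigma^2\uparrow s_0/c$ in Lemma 1(i) proves (a). Part (c) is Theorem 4 with $\tau_n\to0$ sufficiently slowly. $\Box$

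*Proof of Theorem 3.* The sufficiency statements follow from Theorem 5. For an expander sequence take $F_n=G_n$, so that $\omega_n=O(1)$ and $\zeta_n=O(n^2/K_n)$. Under (S3), let $F_n$ be the path. Then (8) gives $\omega_n\le2p$ and $\zeta_n=O(n^3/K_n)$.

If the stated little-$o$ condition fails, $\zeta_n$ is bounded along a subsequence. Lemma 1(iii), applied to nearly minimax estimators, shows that $\mathcal R_n$ does not tend to zero. If $K_n/n^2\to\infty$, respectively $K_n/n^3\to\infty$, then $\zeta_n\to0$. Lemma 1(i) and Theorem 4 give the limit $c-1$, and the proof of Theorem 2 applies with this $F_n$. $\Box$

Three lemmas prepare the proof of Theorem 4. The first concerns least squares in a linear covariance model.

**Lemma 2.** *Let $\mathcal M$ be a space of symmetric $q\times q$ matrices with $q\le C_0n$ and $\dim\mathcal M\le d$, and put $T=T(\mathcal M)$. Let $W\in\mathcal M$ satisfy $0\preceq W\preceq I$. Let $\hat W$ be the Frobenius projection onto $\mathcal M$ of the sample second-moment matrix of $m\le n$ independent $\mathcal N(0,W)$ vectors. Then*
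$$\mathrm E\hat W=W,\qquad\mathrm E(\hat W-W)^2\preceq2T/m.$$
*If $\Pi$ is a fixed orthogonal projection with $\|\Pi T\Pi\|\le v$, then with overwhelming probability*
$$\|\Pi(\hat W-W)\Pi\|\le\frac{C\sqrt n}{m}\Big\{\sqrt{v\log(2+d/v)}+\log n\Big\}.$$

*Proof of Lemma 2.* Write the sample matrix as $S=W^{1/2}ZZ^\top W^{1/2}/m$ with $Z$ standard Gaussian. For symmetric $B$, the variance of $\operatorname{tr}(BS)$ is at most $2\|B\|_F^2/m$. The coefficients of $\hat W-W$ in an orthonormal basis $(E_k)$ are thus centered, with covariance at most $2I/m$. This gives $\mathrm E\|(\hat W-W)z\|^2\le(2/m)\sum_k\|E_kz\|^2$, which is the first assertion.

Let $r=\log^2n$ and let $Z'$ be an independent copy of $Z$. By Jensen's inequality, $\mathrm E\|\Pi(\hat W-W)\Pi\|^r$ can only increase if $ZZ^\top-mI$ is replaced by $ZZ^\top-Z'Z'^\top$. Rotating the pair $(Z,Z')$ shows that the latter matrix has the law of $ZZ'^\top+Z'Z^\top$.

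After this replacement, the coefficients are, given $Z$, centered Gaussian with covariance at most $(2\|Z\|/m)^2I$. Add an independent Gaussian vector to bring the covariance up to this bound, and use Jensen's inequality again. We obtain
$$\mathrm E\|\Pi(\hat W-W)\Pi\|^r\le\mathrm E(2\|Z\|/m)^r\ \mathrm E\|\Upsilon\|^r,\qquad\Upsilon=\sum_k\gamma_k\Pi E_k\Pi,$$
with independent standard normal $\gamma_k$.

The matrix $\sum_k(\Pi E_k\Pi)^2\preceq\Pi T\Pi$ has norm at most $v$ and trace at most $d$. By (F2) with $l=\lceil\log(2+d/v)\rceil$,
$$\mathrm E\|\Upsilon\|\le\sqrt{2lv}\,(d/v)^{1/(2l)}\le\sqrt{2elv}.$$
The norm $\|\Upsilon\|$ is 1-Lipschitz in $(\gamma_k)$. So (F1) gives $(\mathrm E\|\Upsilon\|^r)^{1/r}\le\sqrt{2elv}+C\log n$, as well as $(\mathrm E\|Z\|^r)^{1/r}\le C\sqrt n$. Markov's inequality yields the claim with failure probability at most $e^{-r}$. $\Box$

**Lemma 3.** *Fix $\eta\in(0,1/4)$. Let $1\le p\le C_0n$, and let $\mathcal L$ be a known space of symmetric $p\times p$ matrices of dimension $d\le d_n$, where $d_n\log n=o(n^2)$. From $\lfloor\eta n\rfloor$ independent $\mathcal N(0,\Sigma)$ vectors one can construct a $q\times p$ matrix $A$, with $q\le p$, such that*
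$$q\ge(1-\eta)p,\qquad\|A\Sigma A^\top-I\|\le\eta$$
*with overwhelming probability, uniformly in $p$, $\mathcal L$ and positive definite $\Sigma\in\mathcal L$.*

*Proof of Lemma 3.* If $p\le\eta'n$ for a sufficiently small fixed $\eta'$, the inverse square root of the sample second-moment matrix works by (F1). Otherwise $p\asymp n$, and we use three independent batches of $m=\lfloor\eta\min(p,n)/3\rfloor$ vectors. If any step below is undefined, put $A=I$.

*Step 1: getting most eigenvalues right.* This step follows the idea of $\rho$-estimation [2]. Let $S$ be the second-moment matrix of the first batch. For positive definite $\Sigma_1,\Sigma_2\in\mathcal L$, define
$$\psi(\Sigma_1,\Sigma_2)=\operatorname{tr}\{(\Sigma_1+\Sigma_2)^{-1}(\Sigma_1-\Sigma_2)(\Sigma_1+\Sigma_2)^{-1}(\Sigma_1-S)\}.$$
If $\lambda_j$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, then
$$\psi(\Sigma_1,\Sigma_2)+\psi(\Sigma_2,\Sigma_1)=\sum_j\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2. \tag{9}$$
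Let $\tilde\Sigma$ minimize the nonnegative function $\Phi(\Sigma_1)=\sup_{\Sigma_2}\psi(\Sigma_1,\Sigma_2)$ to within $1$. These conditions are semialgebraic, so a measurable choice exists.

At the true matrix, with $Z$ a $p\times m$ standard Gaussian matrix,
$$\psi(\Sigma,\Sigma_2)=\operatorname{tr}\{B(I-ZZ^\top/m)\},\qquad B=(I+\Theta)^{-2}(I-\Theta),\qquad\Theta=\Sigma^{-1/2}\Sigma_2\Sigma^{-1/2}.$$
Here $\|B\|\le1$. Each entry $B_{jk}$ is a polynomial $P_{jk}$ in the $d$ coordinates of $\Sigma_2$, divided by $\det(I+\Theta)^2$. Both polynomials have degree at most $2p$.

Apply (F3) to the polynomials $P_{jk}-lp^{-3}\det(I+\Theta)^2$ for integers $|l|\le p^3$. Their signs divide the possible matrices $B$ into at most $\exp(Cd\log n)$ classes. Within a class, corresponding entries differ by at most $p^{-3}$. The values of $\psi$ within a class therefore differ by at most $p^{-2}(p+\|Z\|_F^2/m)$, which is at most $1$ with overwhelming probability.

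For a single $B$ and fixed $\delta\in(0,1)$, Bernstein's inequality for weighted chi-squared variables gives $\mathrm P(\psi>\delta p)\le\exp(-\delta^2pm/C)$. Since $pm\asymp n^2$ and $d\log n=o(n^2)$, a union bound gives $\Phi(\Sigma)\le\delta p+1$ with overwhelming probability. The right side of (9) for the pair $(\tilde\Sigma,\Sigma)$ is then at most $2\delta p+3$. Each eigenvalue outside $[1/2,2]$ contributes at least $1/9$. For small enough $\delta$, the matrix
$$\tilde W=\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}$$
thus has at most $m/4$ eigenvalues outside $[1/2,2]$.

*Step 2: removing the large eigenvalues.* We use the randomized range-finding argument of [13]. The second batch, multiplied by $\tilde\Sigma^{-1/2}$, has the form $\tilde W^{1/2}Z$ with a new Gaussian matrix $Z$. Let the $p-m$ rows of $O$ be an orthonormal basis of the orthogonal complement of its columns. Put
$$A_1=O\tilde\Sigma^{-1/2},\qquad W_1=A_1\Sigma A_1^\top=O\tilde WO^\top .$$

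For a unit vector $f$ in this complement, $z=\tilde W^{1/2}f$ satisfies $Z^\top z=0$. In an eigenbasis of $\tilde W$, split $z$ into $z_1,z_2$ and $Z$ into $Z_1,Z_2$, where the first parts correspond to eigenvalues above $2$. Then $\|z_2\|^2\le2$ and $Z_1^\top z_1=-Z_2^\top z_2$.

The matrix $Z_1$ has at most $m/4$ rows. By (F1), with overwhelming probability its singular values are at least $\sqrt m/4$ and $\|Z_2\|\le3\sqrt p$. Hence $W_1\preceq\bar wI$, where $\bar w=2+288p/m=O(1)$. By interlacing, every compression of $W_1$ has at most $m/4$ eigenvalues below $1/2$.

*Step 3: refining in operator norm.* Put $\mathcal M=A_1\mathcal LA_1^\top$. Let $\Pi$ project onto the eigenvectors of $T(\mathcal M)$ with eigenvalues at most $d/m$. Its corank is at most $m$, since $\operatorname{tr}T(\mathcal M)\le d$. Apply Lemma 2 to the third batch multiplied by $A_1/\sqrt{\bar w}$, and rescale. This gives an estimate $\hat W$ with
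$$\|\Pi(\hat W-W_1)\Pi\|\le C\Big(\frac{\sqrt{d\log n}}n+\frac{\log n}{\sqrt n}\Big)\le\frac\eta4$$
with overwhelming probability.

The compression of $\hat W$ to the range of $\Pi$ then has at most $m/4$ eigenvalues below $1/4$. Let the rows of $O'$ be its remaining orthonormal eigenvectors, and set
$$A=(O'\hat WO'^\top)^{-1/2}O'A_1 .$$
This matrix has at least $p-9m/4\ge(1-\eta)p$ rows, and $\|A\Sigma A^\top-I\|\le4\cdot\eta/4=\eta$. $\Box$

Under (S1), a union bound over the components shows that (1) holds with overwhelming probability. In the notation of (2), write
$$W=A\Sigma A^\top,\qquad w=aHr,\qquad z=A(\mu-\beta_*\mu_0),$$
where $\beta_*$ attains the minimum defining $s$. We always have $\|w\|^2\le a^2Q\le t^2/(Q+\tau)$. On the event (1), also $\|z\|^2\le(1+\tau)s$.

**Lemma 4.** *Let $\mathcal F$ be a $\sigma$-field independent of $\bar y_N$. Suppose that $A$ and $H$ are $\mathcal F$-measurable and that (1) holds. Let the random vector $\phi$ satisfy*
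$$\mathrm E(\phi\mid\mathcal F,\bar y_N)=\Sigma A^\top Jw,\qquad\mathrm E(\|\phi\|_\Sigma^2\mid\mathcal F,\bar y_N)\le(1+3\tau)\frac{t^2}{Q+\tau},$$
*where $J=I$ or $J=W^{-1}$. Then the loss of $\bar y_N-\phi$ satisfies*
$$\mathrm E(L\mid\mathcal F)\le\frac pN-\frac{(1-5\tau)t^2}{(1+\tau)t+z^\top Hz+\tau}+\frac{8t}{\tau N}. \tag{10}$$

*Proof of Lemma 4.* All expectations are conditional on $\mathcal F$. Put $H_0=H-Hx_0x_0^\top H/(x_0^\top Hx_0)$. Then $0\preceq H_0\preceq I$ and $\operatorname{tr}H_0\ge Nt-1$. Also $Q=x^\top H_0x$ and $w=tH_0x/(Q+\tau)$, so
$$\frac{\partial w}{\partial x}=\frac{tH_0}{Q+\tau}-\frac{2tH_0xx^\top H_0}{(Q+\tau)^2}.$$
The matrix $WJ$ is symmetric, with spectrum in $[1-\tau,1+\tau]$. Stein's identity [19] for $x\sim\mathcal N(A\mu,W/N)$ gives
$$\mathrm E(\bar y_N-\mu)^\top\Sigma^{-1}\phi=\frac1N\,\mathrm E\operatorname{tr}\Big(WJ\frac{\partial w}{\partial x}\Big)\ge\Big\{(1-\tau)t^2-\frac{4t}N\Big\}\,\mathrm E\frac1{Q+\tau}.$$
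Expanding the loss, we get
$$\mathrm EL\le\frac pN-(1-5\tau)t^2\,\mathrm E\frac1{Q+\tau}+\frac{8t}{\tau N}.$$
Finally, $Q=\min_\beta(x-\beta x_0)^\top H(x-\beta x_0)$, so $\mathrm EQ\le(1+\tau)t+z^\top Hz$. Jensen's inequality gives (10). $\Box$

*Proof of Theorem 4.* Constants $C$ in this proof depend only on $c$. Index the blocks by $i$, and put
$$X_i=A_iY_{c,i},\qquad k_i=aX_i^\top(X_iX_i^\top+\tau NI)^{-1}r_i .$$
Then $\hat\mu_{\rm I}=\bar y_N-\phi$ with $\phi_i=Y_{c,i}k_i$. We have $X_ik_i=w_i$ and
$$\sum_i\|k_i\|^2\le\frac{a^2Q}{\tau N}\le\frac{t^2}{\tau N(Q+\tau)}. \tag{11}$$
Since $t\le p/N$, it follows that $\|\phi\|^2_\Sigma\le C\tau^{-2}\|\Sigma^{-1/2}Y_c\|^2/N$. The risk conditional on any pilot sample is therefore bounded, and the failure of (1) contributes $o(1)$. From now on, condition on a pilot sample satisfying (1).

Gaussian regression gives $Y_{c,i}=\Sigma_iA_i^\top W_i^{-1}X_i+\Xi_i$. The columns of $\Xi_i$ are independent and centered, and are independent of $\bar y_N$ and of all the $X_j$. Each has expected squared Mahalanobis norm $p_i-q_i$. Let $\mathcal F$ be generated by the $X_i$. Then $\mathrm E(\phi\mid\mathcal F,\bar y_N)=\Sigma A^\top W^{-1}w$, and
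$$\mathrm E(\|\phi\|^2_\Sigma\mid\mathcal F,\bar y_N)=w^\top W^{-1}w+\sum_i(p_i-q_i)\|k_i\|^2\le(1+3\tau)\frac{t^2}{Q+\tau}.$$
Here we used (11) and $p_i-q_i\le\eta p\le\tau^2N$. So (10) holds. The function $(t,D)\mapsto t^2/D$ is jointly convex for $D>0$. When averaging (10) over the $X_i$, we may therefore replace $t$ and $z^\top Hz$ by their expectations.

To bound $\mathrm Et$, write $X_i=W_i^{1/2}Z_i$ with $Z_i$ standard Gaussian. Let $Z_i'$ consist of its first
$$l_i=\min\{q_i,\ \lfloor(1-\sqrt\tau)N\rfloor-2\}$$
rows. We have $X_i^\top X_i\succeq Z_i'^\top Z_i'/2$ and $\lambda/(\lambda+\tau N)\ge1-\tau N/\lambda$. The formula for the mean of an inverse Wishart matrix then gives
$$\mathrm E\operatorname{tr}H_i\ge l_i-2\tau N\,\mathrm E\operatorname{tr}(Z_i'Z_i'^\top)^{-1}=l_i-\frac{2\tau Nl_i}{N-2-l_i}\ge(1-2\sqrt\tau)l_i .$$
Since $t_n=\sum_i\min(p_i,n)/n$, we obtain $\mathrm Et\ge(1-C\sqrt\tau)t_n$. Also $t_n\ge\min(c_n,1)$, $p/N\le c_n+C\tau$ and $z^\top Hz\le(1+\tau)s$. Substitution in (10) proves the first bound.

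Now let $G_n$ be connected and $c>1$. There is one block, and $t_n=1$ for large $n$. The matrix $H$ is dominated by the projection onto the column space of $X=W^{1/2}Z$. If $P_Z$ projects onto the column space of $Z$, then
$$z^\top Hz\le\sup_{k:\,Xk\ne0}\frac{(z^\top Xk)^2}{\|Xk\|^2}\le\frac{\|P_ZW^{1/2}z\|^2}{1-\tau}.$$
Rotational invariance gives $\mathrm EP_Z\preceq(N/q)I$, where $q\ge(1-\eta)p$ is the number of rows of $A$. Hence $\mathrm Ez^\top Hz\le(1+C\tau)s/c$. Substitution in (10) proves the second bound. $\Box$

Theorem 5 needs one more lemma. Its construction is Anderson's iterated generalized least squares [1] with a decreasing ridge. A similar successive preconditioning appears in [16].

**Lemma 5.** *Assume (S2) with $\nu=1$, or (S3) with $\nu=2$, and let $K=K_n<\infty$. From $\lfloor\tau n\rfloor$ contrasts one can construct $U$ satisfying (3) with overwhelming probability, uniformly over $\mathcal S(G_n,K)$.*

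*Proof of Lemma 5.* Let $U\in\mathcal L(G_n)$ be positive definite, with Cholesky factorization $U=\Gamma\Gamma^\top$ and condition number $k$. Put $\mathcal M=\Gamma^{-1}\mathcal L(G_n)\Gamma^{-\top}$. We first show that
$$\|T(\mathcal M)\|\le Ck^{1/\nu}. \tag{12}$$
For a vector $z$, the number $z^\top T(\mathcal M)z$ is the squared Hilbert–Schmidt norm of the map $E\mapsto Ez$ on $\mathcal M$. We shall factor this map through a space of matrices $F$ whose $j$th column is restricted to a subspace $V_j$. Let $P_j$ project onto $V_j$. On such a space, the maps $F\mapsto Fz$ and $F\mapsto F^\top z$ have squared Hilbert–Schmidt norms
$$\sum_jz_j^2\dim V_j\qquad\text{and}\qquad\sum_j\|P_jz\|^2. \tag{13}$$

Assume (S2). For $E=\Gamma^{-1}B\Gamma^{-\top}$, put $F=E\Gamma^\top=\Gamma^{-1}B$. Its columns lie in fixed subspaces of bounded dimension. Moreover, $\|F\|_F\le\|\Gamma\|\|E\|_F$ and $Ez=F\Gamma^{-\top}z$. By (13), $z^\top T(\mathcal M)z\le C\|\Gamma\|^2\|\Gamma^{-1}\|^2\|z\|^2$, which is (12) for $\nu=1$.

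Assume (S3). Then $\Gamma$ is lower triangular with bandwidth $b$. The map $\dot\Gamma\mapsto\dot\Gamma\Gamma^\top+\Gamma\dot\Gamma^\top$ sends such lower triangular band matrices into $\mathcal L(G_n)$. It is injective, because the triangular matrix $\Gamma^{-1}\dot\Gamma$ is determined by its symmetric part. The two spaces have the same dimension, so it is bijective.

Every $E\in\mathcal M$ is thus $F+F^\top$ with $F=\Gamma^{-1}\dot\Gamma$ lower triangular, and $\|F\|_F^2\le\|E\|_F^2/2$. The $j$th column of $F$ lies in $V_j=\Gamma^{-1}\operatorname{span}(e_j,\dots,e_{\min(j+b,p)})$. By (13),
$$z^\top T(\mathcal M)z\le(b+1)\|z\|^2+\sum_j\|P_jz\|^2 .$$
Let $D=\operatorname{diag}(1,\dots,p)$. Summing over the $b$ subdiagonals gives $\|D\Gamma-\Gamma D\|\le b^2\|\Gamma\|$. For $f\in V_j$, the identity
$$\Gamma(D-jI)f=(D-jI)\Gamma f-(D\Gamma-\Gamma D)f$$
shows that $\|(D-jI)f\|\le\ell\|f\|$, where $\ell=2b^2\sqrt k$.

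Put $M_j=I+(D-jI)^2/\ell^2$. Then $f^\top M_jf\le2\|f\|^2$ on $V_j$, so $\|P_jz\|^2\le2z^\top M_j^{-1}z$ by the Cauchy–Schwarz inequality. Since $\sum_jM_j^{-1}\preceq(1+\pi\ell)I$, we obtain (12) for $\nu=2$.

We now construct $U$. Put $\lambda_j=2^{-j}K$ and $U_0=2KI$. We maintain the relations
$$U_j\in\mathcal L(G_n),\qquad\Sigma+\lambda_jI\preceq U_j\preceq4(\Sigma+\lambda_jI), \tag{14}$$
which hold for $j=0$. Under (14), the condition number of $U_j$ is at most $8\cdot2^j$. Whiten $m_j$ fresh contrasts by the Cholesky factor of $U_j$. By (12), Lemma 2 applies with $\Pi=I$, $d=O(n)$ and $v_j=C2^{j/\nu}$. For $v_j\le n$ we have $\log(2+d/v_j)\le C(n/v_j)^{1/2}$. With a suitable constant, the choice
$$m_j=\big\lceil C\{n(v_j/n)^{1/4}+\sqrt n\log n\}\big\rceil$$
therefore gives, with overwhelming probability, an estimate $\hat\Sigma_j\in\mathcal L(G_n)$ such that
$$\pm(\hat\Sigma_j-\Sigma)\preceq U_j/16\preceq(\Sigma+\lambda_{j+1}I)/2 .$$
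Then $U_{j+1}=2(\hat\Sigma_j+\lambda_{j+1}I)$ satisfies (14). If some $U_j$ is not positive definite, stop and return $I$.

Let $j_*$ be the largest index with $v_{j_*}\le\delta n$, for a small fixed $\delta>0$. There are $O(\log n)$ steps up to $j_*$. They use at most $C\delta^{1/4}n+C\sqrt n\log^2n\le\lfloor\tau n\rfloor$ contrasts. Since $\Sigma\succeq I$, the matrix $U=U_{j_*}$ satisfies (3) with $\kappa_n=4(1+\lambda_{j_*})=O(1+K/n^\nu)$. $\Box$

*Proof of Theorem 5.* The hypotheses give $\kappa_n=o(n)$. Whenever the default $\bar y_N$ is not used, we have $\|\Omega\|\le2$ and $\|\Omega^{-1}\|\le24K_n$. Consequently,
$$\|\hat\Sigma\|\le48K_n\|Y_cY_c^\top\|_F/(N-1),\qquad\|A^\top w\|^2\le4t^2/\tau .$$
The risk conditional on any pilot sample is thus bounded by a fixed power of $n$. The failure of (1) or (3) contributes $o(1)$.

Condition on a pilot sample satisfying both. The default is then not used. From $A^\top A\preceq2\Sigma^{-1}$ and (3), we get
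$$\Sigma^{-1}/(3\kappa_n)\preceq\Omega\preceq\Sigma^{-1}.$$
Lemma 2 therefore applies to the contrasts multiplied by $\Omega^{1/2}$. It shows that $\hat\Sigma$ is unbiased and that, for every fixed vector $f$,
$$\mathrm E\|(\hat\Sigma-\Sigma)A^\top f\|_\Sigma^2\le3\kappa_n\,\mathrm E\|\Omega^{1/2}(\hat\Sigma-\Sigma)A^\top f\|^2\le f^\top\bar Vf .$$

The estimate $\hat\Sigma$ is independent of $\bar y_N$, and $w$ lies in the range of $H$. Hence $\phi=\hat\Sigma A^\top w$ satisfies
$$\mathrm E(\phi\mid\bar y_N)=\Sigma A^\top w,\qquad\mathrm E(\|\phi\|_\Sigma^2\mid\bar y_N)\le w^\top(W+\bar V)w\le(1+2\tau)\|w\|^2 .$$
So Lemma 4 applies with $J=I$.

Finally, $\|A\Omega^{-1/2}\|^2\le3$, which gives
$$\operatorname{tr}\bar V\le\frac{18\kappa_n\dim\mathcal L(G_n)}{N-1}=o(n).$$
Only $o(n)$ eigenvalues of $\bar V$ exceed $\tau$, and so $t\ge(1-\tau)c_n$ for large $n$. Inserting this and $z^\top Hz\le(1+\tau)s$ into (10) gives
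$$R(\hat\mu_{\rm II};\mu,\Sigma)\le c_n-\frac{c_n^2}{c_n+s}+C\tau ,$$
with $C$ depending only on $c$. $\Box$
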